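\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{FedMQS: Minimax-Optimal Federated Learning via\\ Modulo Quantized Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best convergence rate of federated learning (FL) over links of limited capacity when only the global loss is known to be smooth. Oh, Jeon, Chen, and Saad proved an $\mathcal{O}(1/\sqrt T)$ rate for FL via vector quantized compressed sensing, under an assumption that bounds the compression errors of their own scheme. We propose a framework that needs no such assumption, and no smoothness or similarity of the local losses. Suppose that $K$ devices can send $C_1\le\dots\le C_K$ bits per model entry in each of $T$ rounds. For a $\beta$-smooth non-convex loss with initial gap $\Delta$ and gradient variance $\epsilon$, the framework attains a mean squared gradient norm of order
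\[
\sqrt{\frac{\beta\Delta\epsilon}{KT}}+\frac{\beta\Delta}{T}\Big(1+\max_{k}\frac{\log_2(k+1)}{C_k}\Big).
\]
For $K\ge3$ and high model dimension, we prove that this rate, capped at the trivial value $\beta\Delta$, is optimal up to a universal constant for every capacity profile. The lower bound for the capacity term holds for all interactive randomized protocols, even if each device knows its local loss completely.
\end{abstract}

\section{Introduction}
In federated learning (FL), a parameter server (PS) trains a model on data that remain on wireless devices. The uplinks are slow, often carrying less than one bit per model entry in a round, and their capacities differ. The data differ as well, so the local gradients can be large and change quickly even where their average is small. A quantizer whose error scales with its input may then destroy the quantity that the PS needs. This paper asks how fast FL can converge under these conditions.

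\subsection{Prior Works}
Our starting point is the FedVQCS framework of Oh, Jeon, Chen, and Saad \cite{Oh}, in which local updates are sparsified, randomly projected, and vector quantized. Its analysis assumes a $\beta$-smooth global loss $F$, with initial gap $\Delta$, and stochastic gradients of variance at most $\epsilon$. A third assumption bounds the squared sparsification error by a constant $\zeta$ and the squared reconstruction error by $\delta\|\nabla F\|^2$, with $\delta<1$. The conclusion \cite[Theorem~3]{Oh} is
\begin{equation}\label{eq:old}
\E\Big[\frac1T\sum_{t=1}^T\|\nabla F(w^{(t)})\|^2\Big]\le\frac1{\sqrt T}\Big[\frac{24(1+\delta)}{(1-\delta)^2}\beta\Delta+\epsilon\Big]+\frac{\zeta}{18T}.
\end{equation}
The third assumption is not derived from the link capacities, and at a stationary point it requires exact reconstruction. The bound also does not improve with the number $K$ of devices.

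Sharper rates are known when \emph{every local loss} is $L$-smooth. For compressors with variance parameter $\omega$, NEOLITHIC \cite{Huang,He} attains $\sqrt{L\Delta\epsilon/(KT)}+(1+\omega)L\Delta/T$ up to logarithmic factors. Momentum methods also keep compression out of the leading term, for non-convex losses \cite{Fatkhullin} and for convex ones \cite{Iosub}. With exact gradients and independent compressors, MARINA \cite{Marina} replaces $\omega$ by $\omega/\sqrt K$. None of these results applies under the first two assumptions of \cite{Oh}, which allow $L$ to be arbitrarily large or infinite. Shared linear sketches \cite{Fetch} commute with averaging, but their entries are real numbers whose range depends on the local gradients.

On the converse side, the bounds in \cite{Huang,He,Tyurin} concern zero-respecting algorithms that must use a prescribed compressor. They do not limit an arbitrary encoder with a given number of bits. Bounds for arbitrary protocols are known for other tasks, including approximate global minimization \cite{Alistarh} and discrete local search \cite{BDN}. Costs of order $K\log K$ also occur in exact addition problems \cite{Viola,WY}. We are not aware of a published characterization of the convergence rate for the problem class considered here.

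\subsection{Contributions}
We show that the capacities $C_1\le\dots\le C_K$, in bits per model entry per round, affect the optimal rate only through
\begin{equation}\label{eq:tau}
\tau=\max_{1\le k\le K}\frac{\log_2(k+1)}{C_k}.
\end{equation}
\begin{itemize}
\item We present \emph{FedMQS}, an FL framework based on modulo quantized sensing, with rate $\mathcal{O}\big(\sqrt{\beta\Delta\epsilon/(KT)}+\beta\Delta(1+\tau)/T\big)$ in every dimension (Theorem~\ref{thm:upper}). Compared with \eqref{eq:old}, the assumption on compression errors is removed and the leading term gains a factor of order $\sqrt K$. Compared with \cite{Huang,He}, the local smoothness constant is replaced by the global one, and every uplink bit is counted.
\item We prove that the term $\beta\Delta\tau/T$, including its logarithm, is unavoidable for $K\ge3$ in high dimension (Theorem~\ref{thm:lower}). This holds for arbitrary encoders, a free downlink, and unlimited local computation.
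\item Combining these results with known single-machine lower bounds, we obtain the minimax rate up to a universal constant (Theorem~\ref{thm:minimax}).
\end{itemize}

Sec.~II sets up the model and Sec.~III describes FedMQS. Sec.~IV states the results, whose proofs are in the appendices. Sec.~V discusses what remains open.

\section{System Model}
A PS and $K$ devices seek a stationary point of
\[
F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad w\in\R^N,
\]
starting from $w^{(1)}=0$. The local losses $F_k$ are differentiable. Device $k$ can send $C_kN$ bits per round, where $C_kN$ is a positive integer and $C_1\le\dots\le C_K$. As in \cite{Oh}, the downlink is unconstrained and all parties share a random seed.

\subsection{FL Protocols}
In round $t\in\{1,\dots,T\}$ of a \emph{protocol}, the PS broadcasts a model $w^{(t)}$ and any side information. Both are functions of the seed and of the bits received so far. Each device $k$ draws one stochastic gradient of $F_k$ at a point of its choice. It then sends $C_kN$ bits, which may be any measurable function of what it has seen. After round $T$, the PS outputs a model $\hat w$. If $\hat w$ is chosen uniformly from $w^{(1)},\dots,w^{(T)}$, then $\E\|\nabla F(\hat w)\|^2$ is the left side of \eqref{eq:old}.

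A \emph{full-knowledge protocol} is defined in the same way, except that device $k$ is given the entire function $F_k$ in advance. This covers any number of local iterations and any local solver.

\subsection{Key Challenge with Arbitrary Local Losses}
Since only the average $F$ is smooth, an individual gradient $\nabla F_k(w^{(t)})$ has no known range and cannot be predicted from earlier ones. No finite message describes it to a guaranteed accuracy. The PS must therefore recover the average without recovering its terms. It must also survive decoding failures, although the gradient noise has only a second moment.

\section{Proposed FedMQS Framework}
In FedMQS, the devices send random projections of their gradients modulo a common period. The PS adds the residues, so that large local components cancel, and adapts the period to its current uncertainty about the global gradient.

\subsection{Overview of FedMQS}
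The framework uses the constants $\beta,\Delta,\epsilon$ of Assumptions~1 and~2 below and the parameters
\[
M=10^6N,\quad Q_k=1+\lceil\log_2(k+1)\rceil,\quad
b=\Big\lceil\max\Big\{3\cdot10^6\tau,\sqrt{\frac{\epsilon T}{K\beta\Delta}}\Big\}\Big\rceil,\quad
\sigma^2=\frac{\epsilon}{Kb}.
\]
The rounds are divided into epochs of length $2b$. In epoch $j$, the PS holds a model $w_j$, a gradient estimate $h_j$, and a scale $s_j>0$. Initially $w_1=h_1=0$ and $s_1=\sqrt{2\beta\Delta}+500\sigma$.

The PS broadcasts $w^{(t)}=w_j$ and $s_j$ throughout the epoch. In the first $b$ rounds, device $k$ computes the average $g_k$ of $b$ stochastic gradients at $w_j$. In the last $b$ rounds, it sends a compressed version of $g_k$. Training stops after round $T$, possibly inside an epoch.

\subsection{Compression of Local Update}
\subsubsection{Random projection}
In each epoch, the seed supplies fresh independent vectors $a_1,\dots,a_M\sim\cN(0,I_N)$, common to all devices. Device $k$ computes $x_{k,i}=\langle a_i,g_k\rangle/(Ks_j)$.

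\subsubsection{Modulo quantization}
The seed also supplies fresh independent dithers $U_{k,i}$, uniform on $[0,1)$. With step size $\delta_k=2\pi2^{-Q_k}$, device $k$ sends
\[
n_{k,i}=\lfloor x_{k,i}/\delta_k+U_{k,i}\rfloor \bmod 2^{Q_k},\qquad i=1,\dots,M.
\]

\subsection{Reconstruction of Global Update}
\subsubsection{Aggregation}
The PS forms the phases
\[
\phi_i=\sum_{k=1}^K\delta_k\big(n_{k,i}+\tfrac12-U_{k,i}\big)-\frac{\langle a_i,h_j\rangle}{s_j}.
\]

\subsubsection{Estimation and rescaling}
Let $\kappa=\prod_k\frac{\sin(\delta_k/2)}{\delta_k/2}$. Using Euclidean projections, the PS computes a correction $\hat z$ and an overload indicator $\hat o$:
\begin{equation}\label{eq:est}
\hat z=\mathrm{Proj}_{\|\cdot\|\le1}\Big(\frac1{\kappa M}\sum_ia_i\sin\phi_i\Big),\qquad
\hat o=\mathrm{Proj}_{[0,1]}\Big(1-\frac1{\kappa M}\sum_i\cos\phi_i\Big).
\end{equation}
It sets $\tilde s_j=\frac12(1+3\hat o)s_j$ and updates
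\begin{equation}\label{eq:update}
h_{j+1}=h_j+s_j\hat z,\qquad w_{j+1}=w_j-\frac{h_{j+1}}{8\beta},\qquad
s_{j+1}=\tilde s_j+\frac{\|h_{j+1}\|}8+500\sigma .
\end{equation}

\medskip
{\bf Remark 1 (Communication overhead):}
Device $k$ sends $MQ_k$ bits per epoch and no real-valued side information. Since $Q_k\le3\log_2(k+1)\le3\tau C_k$, this is at most $bC_kN$. The capacity constraints therefore hold on every sample path.

\medskip
{\bf Remark 2 (Relation to existing frameworks):}
Decoding a sum from residues goes back to K\"orner and Marton \cite{KM}. The lattice version, with a condition on $\sum_k4^{-Q_k}$, is due to Krithivasan and Pradhan \cite{KP}. The closest FL scheme is that of Bonawitz \emph{et al.} \cite{Bonawitz}, who combine random rotation with modular aggregation and tune the scale from empirical sines and cosines. They leave its effect on convergence to future work. Adaptive rescaling is also classical in quantized control \cite{BL}, and holding the model fixed over several rounds is taken from \cite{Huang}. What we add is the decoder \eqref{eq:est}--\eqref{eq:update} and an analysis that remains valid however severe the wrap-around is.

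\section{Convergence Analysis and Optimality of FedMQS}
We use only the first two assumptions of \cite{Oh}, with independent sampling made explicit.

\smallskip
{\bf Assumption 1:} The gradient of $F$ is $\beta$-Lipschitz and $F(0)-\inf F\le\Delta$, where $\beta,\Delta>0$.

{\bf Assumption 2:} A stochastic gradient of $F_k$ at $w$ has mean $\nabla F_k(w)$ and mean squared error at most $\epsilon$. Samples are drawn independently across devices and rounds.

\subsection{Reconstruction Error Analysis}
The reconstruction error need not shrink in an epoch, because the scale may be too small. In that case the scale tends to grow. We capture both kinds of progress with the potential
\[
V(e,s)=s+\frac{3\|e\|^2}{s}.
\]
Let $e_j=\nabla F(w_j)-h_j$ and $\tilde e_j=\nabla F(w_j)-h_{j+1}$ be the errors before and after reconstruction.

\begin{lem}\label{lem:contract}
Under Assumption~2, conditionally on the history before epoch $j$,
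\[
\E\big[V(\tilde e_j,\tilde s_j)^2\big]\le\tfrac{16}{25}V(e_j,s_j)^2 .
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:contract}.
\end{IEEEproof}

\subsection{Convergence Rate Analysis}
Lemma~\ref{lem:contract} takes the place of the third assumption of \cite{Oh}.

\begin{thm}\label{thm:upper}
There is a universal constant $c_0$ such that, under Assumptions~1 and~2, for all $N,K,T$ and all capacities, FedMQS satisfies
\begin{equation}\label{eq:new}
\E\Big[\frac1T\sum_{t=1}^T\|\nabla F(w^{(t)})\|^2\Big]\le c_0\bigg(\sqrt{\frac{\beta\Delta\epsilon}{KT}}+\frac{\beta\Delta(1+\tau)}T\bigg).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The leading term has the order of uncompressed parallel stochastic gradient descent, at any positive capacities. With exact gradients the rate is $\mathcal{O}(1/T)$, whereas \eqref{eq:old} remains of order $1/\sqrt T$. Independence across devices is used only to bound the variance of $\frac1K\sum_kg_k$. Without it, the theorem holds with $\epsilon/K$ replaced by $\epsilon$ in $b$, $\sigma$, and \eqref{eq:new}.

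\subsection{Optimality of the Convergence Rate}
The logarithm in $\tau$ enters FedMQS because the rounding errors of the devices add up. The next theorem shows that block coding, interaction, and local computation cannot remove it. Let $R=TN\sum_kC_k$ be the total number of uplink bits.

\begin{thm}\label{thm:lower}
There are universal constants $c_1,c_2>0$ with the following property. Let $K\ge3$ and $N\ge c_2(1+T/\tau)\ln(NR)$. For every randomized full-knowledge protocol, there are local losses satisfying Assumption~1 for which
\[
\E\|\nabla F(\hat w)\|^2\ge c_1\beta\Delta\min\{1,\tau/T\}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The hard loss hides $m$ keys, and every nearly stationary point reveals all of them. Each key comes with two Gaussian pointers, of which one leads to the key and the other is a decoy. The $n$ slowest devices hold additive shares of the pointers. Two other devices hold noisy shares of a table that records where the pointers lead. We show that a successful protocol must gather $\Omega(mN)$ nats about the decoys, and that each nat costs the slow devices $\Omega(\log(n+1))$ bits each, on average.

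Let $\mathcal R^\star$ be the infimum over protocols of the supremum of $\E\|\nabla F(\hat w)\|^2$ over instances satisfying Assumptions~1 and~2.

\begin{thm}\label{thm:minimax}
Let $K\ge3$, and let $N$ be sufficiently large in terms of the other parameters. Then, up to universal constant factors,
\[
\mathcal R^\star\asymp\min\bigg\{\beta\Delta,\ \sqrt{\frac{\beta\Delta\epsilon}{KT}}+\frac{\beta\Delta}{T}\Big(1+\max_k\frac{\log_2(k+1)}{C_k}\Big)\bigg\}.
\]
\end{thm}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:upper} and from $\|\nabla F(0)\|^2\le2\beta\Delta$.

For the lower bound we use two single-machine results. There are universal $c,c'>0$ such that, for $0<\alpha\le c'\sqrt{\beta\Delta}$ and sufficiently large dimension, a randomized algorithm that guarantees $\E\|\nabla F(\hat w)\|\le\alpha$ under Assumption~1 needs, in the worst case,
\begin{itemize}
\item at least $c\beta\Delta/\alpha^2$ queries to an exact gradient oracle \cite{Carmon};
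\item at least $c\beta\Delta\epsilon/\alpha^4$ queries to an unbiased oracle of variance at most $\epsilon$ \cite[Theorem~3]{Arjevani}.
\end{itemize}
If $F_1=KF$, the other local losses vanish, and gradients are exact, then one machine can simulate a protocol with $T$ queries. Hence $\mathcal R^\star=\Omega(\beta\Delta/T)$. If all $F_k=F$, one machine can simulate it with $KT$ stochastic queries. Hence $\mathcal R^\star=\Omega(\min\{\beta\Delta,\sqrt{\beta\Delta\epsilon/(KT)}\})$. Finally, a protocol run with exact gradients is a full-knowledge protocol, so Theorem~\ref{thm:lower} applies. The largest of these three bounds gives the claim.
\end{IEEEproof}

With equal capacities $C$, the cost of compression is thus $\beta\Delta\log(K+1)/(CT)$. If only $n$ devices have capacity $C$ and the rest are sufficiently faster, it is $\beta\Delta\log(n+1)/(CT)$. The local losses in Theorem~\ref{thm:lower} have very large smoothness constants. The theorem therefore does not conflict with faster rates, such as that of \cite{Marina}, on the smaller class where these constants are comparable to $\beta$.

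\section{Conclusion}
We have characterized the convergence rate of FL over links of unequal capacity, assuming only a smooth global loss and bounded gradient variance. Modulo quantization with an adaptive scale attains this rate, and no protocol improves on it by more than a constant factor in high dimension when $K\ge3$. The guarantee is for FedMQS; we make no new claim about FedVQCS itself. Our constants were chosen for short proofs and are far too large for direct use, and we report no simulations. Natural next steps are a practical tuning of the decoder and the optimal rate in low dimension.

\appendices
\section{Proof of Lemma~\ref{lem:contract}}\label{app:contract}
Condition on the history and put
\[
z=\frac{e_j}{s_j},\qquad z'=\frac1{s_j}\Big(\frac1K\sum_kg_k-h_j\Big),\qquad c(z)=e^{-\|z\|^2/2}.
\]
Assumption~2 and $s_j\ge500\sigma$ give $\E\|z'-z\|^2\le500^{-2}$.

For fixed $x$, the fractional part of $x/\delta_k+U_{k,i}$ is uniform. Hence
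\[
\phi_i\equiv\langle a_i,z'\rangle+\nu_i\pmod{2\pi},
\]
where $\nu_i$ is a sum over $k$ of independent uniform variables on $[-\delta_k/2,\delta_k/2]$. The $\nu_i$ are independent of one another, of the $a_i$, and of $z'$. At most $2^{l-1}$ devices have $Q_k=l+1$, so $\sum_k4^{-Q_k}\le\frac18$. Therefore $\E\sin\nu_i=0$ and
\[
\E\cos\nu_i=\kappa\ge1-\frac1{24}\sum_k\delta_k^2\ge1-\frac{\pi^2}{48}>\frac34 .
\]
The Gaussian characteristic function and its gradient give
\[
\E[\cos\phi_i\mid z']=\kappa c(z'),\qquad \E[a_i\sin\phi_i\mid z']=\kappa c(z')z'.
\]
So, given $z'$, the two estimators in \eqref{eq:est} before projection have means $c(z')z'$ and $1-c(z')$, and variances at most $N/(\kappa^2M)$. The maps $z\mapsto c(z)$ and $z\mapsto c(z)z$ are $1$-Lipschitz. The projections do not increase the distances to $c(z)z$ and $1-c(z)$, which lie in the target sets. Thus the errors
\[
\varepsilon_1=|\hat o-(1-c(z))|\le1,\qquad\varepsilon_2=\|\hat z-c(z)z\|\le2
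\]
both have second moment at most $\frac{16}9\cdot10^{-6}+500^{-2}<400^{-2}$.

Let $x=\|z\|$, $D=\varepsilon_1x+\varepsilon_2\le x+2$, and $f=\frac12(1+3\hat o)$. Then $\|z-\hat z\|\le\hat ox+D$ and $f\ge\max\{\frac12,2\hat o\}$, so
\[
\frac{\|z-\hat z\|^2}f\le\frac{x^2}2+xD+2D^2\le\frac{x^2}2+D(3x+4).
\]
Also $f\le\frac12+\frac34x^2+\frac32\varepsilon_1$, because $1-c(z)\le x^2/2$. Hence
\[
\frac{V(\tilde e_j,\tilde s_j)}{s_j}=f+\frac{3\|z-\hat z\|^2}{f}\le\frac34(1+3x^2)+\frac32\varepsilon_1+3D(3x+4).
\]
By Minkowski's inequality, the last two terms together have $L^2$ norm at most
\[
\frac{\frac32+3(x+1)(3x+4)}{400}\le\frac{1+3x^2}{20}.
\]
Since $V(e_j,s_j)=s_j(1+3x^2)$ and $\frac34+\frac1{20}=\frac45$, the lemma follows.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $V_j=V(e_j,s_j)$ and $\tilde V_j=V(\tilde e_j,\tilde s_j)$. The function $V$ is convex and positively homogeneous, hence subadditive. By Assumption~1 and \eqref{eq:update},
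\[
\|e_{j+1}-\tilde e_j\|\le\tfrac18\|h_{j+1}\|\le s_{j+1}-\tilde s_j .
\]
It follows that $V_{j+1}\le\tilde V_j+4(s_{j+1}-\tilde s_j)$. Using $(u+v)^2\le\frac54u^2+5v^2$ and Lemma~\ref{lem:contract}, we obtain
\[
\E V_{j+1}^2\le\tfrac45\E V_j^2+\tfrac52\E\|h_{j+1}\|^2+4\cdot10^7\sigma^2 .
\]
Let $H=\sum_{j=1}^J\E\|h_{j+1}\|^2$. It is finite because the projections in \eqref{eq:est} make each state bounded. Summing the recursion gives
\[
\sum_{j=1}^J\E V_j^2\le5V_1^2+\tfrac{25}2H+2\cdot10^8J\sigma^2 .
\]
Since $\|e_1\|\le\sqrt{2\beta\Delta}\le s_1$, we have $V_1^2\le16s_1^2\le64\beta\Delta+8\cdot10^6\sigma^2$. Since $V(e,s)^2\ge12\|e\|^2$, Lemma~\ref{lem:contract} gives $\E\|\tilde e_j\|^2\le\frac4{75}\E V_j^2$. Therefore
\begin{equation}\label{eq:errsum}
\sum_{j=1}^J\E\|\tilde e_j\|^2\le18\beta\Delta+\tfrac23H+1.5\cdot10^7J\sigma^2 .
\end{equation}
Smoothness and the identity $2\langle\nabla F(w_j),h_{j+1}\rangle=\|\nabla F(w_j)\|^2+\|h_{j+1}\|^2-\|\tilde e_j\|^2$ yield
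\[
16\beta\big(F(w_{j+1})-F(w_j)\big)\le-\|\nabla F(w_j)\|^2-\tfrac78\|h_{j+1}\|^2+\|\tilde e_j\|^2 .
\]
Summing over $j$ and applying \eqref{eq:errsum}, we get
\[
\sum_{j=1}^J\E\|\nabla F(w_j)\|^2\le34\beta\Delta+1.5\cdot10^7J\sigma^2.
\]
If $T\ge2b$, take $J=\lceil T/(2b)\rceil\le T/b$. Each $w_j$ is used in at most $2b$ rounds, so the left side of \eqref{eq:new} is at most
\[
\frac{68\,b\beta\Delta}T+\frac{3\cdot10^7\epsilon}{Kb}.
\]
If $T<2b$, the left side equals $\|\nabla F(0)\|^2\le2\beta\Delta$, and the same bound holds. Substituting the value of $b$ proves \eqref{eq:new}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The symbols of Sec.~III are not needed here, and some are reused. The relation $\lesssim$ hides universal constants, and information is measured in nats.

We use two standard facts. First, let $\Pi$ be the transcript, that is, the list of all uplink bits, of a deterministic protocol. The event $\{\Pi=\pi\}$ is a rectangle $\prod_k\mathcal A_k(\pi)$, where $\mathcal A_k(\pi)$ consists of the inputs on which device $k$ answers each prefix of $\pi$ as $\pi$ prescribes. Second, a distribution $P$ with mean $\mu$ satisfies
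\begin{equation}\label{eq:kl}
\mathrm{KL}\big(P\,\|\,\cN(0,\lambda I)\big)\ge\frac{\|\mu\|^2}{2\lambda},
\end{equation}
by the variational formula for relative entropy with a linear test function.

\subsection{A Family of Hard Losses}
Fix $r=10^{-4}$ and integers $1\le m\le d$, and let $d'=\lfloor d/m\rfloor$. The variable is $w=(x^0,x^1,y_1,\dots,y_m)$, with $x^i\in\R^d$ and $y_j\in\R^{d'}$.

The Gilbert--Varshamov bound at relative distance $\frac14$ gives a set of \emph{keys} $\mathcal V\subset\{\pm10/\sqrt{d'}\}^{d'}$ with pairwise distances at least $10$ and $e^{d'/8}\le|\mathcal V|\le2^d$. Let $\mathcal U$ be a maximal $r$-separated subset of the ball of radius $2$ in $\R^d$, and let $u(\xi)$ be a point of $\mathcal U$ nearest to $\xi$. Then $\|\xi-u(\xi)\|\le r$ whenever $\|\xi\|\le2$. By comparing volumes, $|\mathcal U|\le(5/r)^d$, and a ball of radius $3r$ contains at most $7^d$ points of $\mathcal U$.

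Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'\le2$. Fix a smooth nonincreasing function $\psi$ on $[0,\infty)$ that is constant near $0$, vanishes on $[5,\infty)$, and has $\psi'\le-8$ on $[1,4]$. Define
\begin{gather*}
\Theta(x)=x\,\Gamma\Big(\frac{20-\|x\|}{16}\Big),\qquad \chi_u(x)=\Gamma\Big(3-\frac{\|x-u\|}r\Big),\\
q_j=\Gamma(9-\|y_j\|),\qquad S_j=\sum_{l\le j}q_l^2,\qquad\alpha_j=\Gamma(S_j)-\Gamma(S_{j-1}).
\end{gather*}
A loss is specified by \emph{pointers} $\xi_j^i\in\R^d$ and a \emph{table} $Z$, where $j\le m$ and $i\in\{0,1\}$. The table has real \emph{lock} entries $Z_{j,v}$ and \emph{link} entries $Z_{j,i,u,v}$, where $u\in\mathcal U$ and $v\in\mathcal V$. With a constant $\eta\in(0,1]$ chosen below, set
\begin{align*}
H_j&=\sum_i\langle\xi_j^i,\Theta(x^i)\rangle+\frac{r^2}4\sum_{i,u,v}Z_{j,i,u,v}\frac{\chi_u(x^i)}{1+\|y_j-v\|^2},\\
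\Lambda_j(y)&=\tfrac12(\|y\|-7)_+^2-\sum_vZ_{j,v}\,\psi(\|y-v\|),\\
f(w)&=\sum_j\Lambda_j(y_j)+\eta\Big(\tfrac12\|x^0\|^2+\tfrac12\|x^1\|^2-g(w)\Big),\qquad g=\sum_j\alpha_jH_j .
\end{align*}
Note that $f=f_0+\mathsf P(\xi)+\mathsf T(Z)$, where $f_0$ is a fixed function and the maps $\mathsf P,\mathsf T$ are linear.

Given sides $i_j\in\{0,1\}$ and keys $v_j\in\mathcal V$, the \emph{clean table} $Z^\circ$ equals $1$ at the locks $(j,v_j)$ and at the links $(j,i_j,u(\xi_j^{i_j}),v_j)$, and equals $0$ elsewhere. Let $\mathsf S$ be the diagonal matrix with entry $d^{-2}$ at each lock and $16^{-d}$ at each link.

\begin{lem}\label{lem:geom}
There are universal positive constants $\eta,\beta_0,\varepsilon_0,d_0$ with the following property. Suppose that $d\ge d_0$, that $\|\xi_j^i\|\le2$ for all $i,j$, and that $\|\mathsf S^{-1}(Z-Z^\circ)\|_\infty\le d$. Then $f$ is $\beta_0$-smooth and $f(0)-\inf f\le\beta_0m$. Moreover, $\|\nabla f(w)\|\le\varepsilon_0$ implies $\|y_j-v_j\|<1$ for all $j$.
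\end{lem}
\begin{IEEEproof}
\emph{Step 1: smoothness.} Let $\|H\|_*$ be the supremum over all points of $\max\{|H|,\|\nabla H\|,\|\nabla^2H\|_{\rm op}\}$. We claim that, for arbitrary functions $H_j$,
\begin{equation}\label{eq:mix}
\Big\|\sum_j\alpha_jH_j\Big\|_*\lesssim\max_j\|H_j\|_* .
\end{equation}
Differentiate along a unit-speed line and put $\omega_j=\|\dot y_j\|$, so that $\sum_j\omega_j^2\le1$. The first two derivatives of $q_j^2$ are $\mathcal O(q_j\omega_j)$ and $\mathcal O(\omega_j^2)$. If $S_{j-1}>1$ at a point, then $\alpha_j$ vanishes near that point. The other indices form an initial segment with $\sum q_j^2\le2$. On this segment $|\dot S_j|+|\ddot S_j|\lesssim1$, by the Cauchy--Schwarz inequality. Now
\[
\alpha_j=q_j^2\int_0^1\Gamma'\big((1-t)S_{j-1}+tS_j\big)\,dt,
\]
and the integral and its first two derivatives are $\mathcal O(1)$. Summing over the segment,
\[
\sum_j\big(|\alpha_j|+|\dot\alpha_j|+|\ddot\alpha_j|\big)\lesssim\sum_j\big(q_j^2+q_j\omega_j+\omega_j^2\big)\lesssim1 .
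\]
The product rule gives \eqref{eq:mix}.

Until Step~4, let $Z=Z^\circ$. Then $\|H_j\|_*\lesssim1$, so $\|g\|_*\lesssim1$, and we fix a universal $\eta$ with $\eta\|g\|_*\le\frac14$. The $\Lambda_j$ act on separate blocks and have $\mathcal O(1)$-Lipschitz gradients. They vanish at $0$ and are at least $-\psi(0)$. This proves the smoothness and gap bounds. Put $\varepsilon_0=\eta r^3/4$, and suppose that $\|\nabla f(w)\|\le2\varepsilon_0$.

\emph{Step 2: each $y_j$ is in one of two regions.} The choice of $\eta$ gives $\|\nabla\Lambda_j(y_j)\|<\frac12$. Write $y=y_j$ and $\rho=\|y-v_j\|$. Let $e$ and $e'$ be unit vectors along $y$ and $y-v_j$. Then
\[
\nabla\Lambda_j(y)=(\|y\|-7)_+\,e+|\psi'(\rho)|\,e'.
\]
If $1\le\rho\le4$, then $\|y\|\le14$ and this vector has norm at least $8-7=1$, which is impossible. If $\rho>4$ and $\|y\|\ge7$, the law of cosines gives
\[
\langle e,e'\rangle=\frac{\|y\|^2+\rho^2-100}{2\|y\|\rho}\ge-\frac58 .
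\]
Consequently, whenever $\rho>4$,
\begin{equation}\label{eq:angle}
\big\|(\|y\|-7)_+e+te'\big\|\ge\tfrac34\max\{(\|y\|-7)_+,\,t\}\qquad\text{for all }t\ge0.
\end{equation}
Two cases remain. Either $\rho<1$, so that $\|y\|>9$ and $q_j=0$ near $w$; or $\rho>4$, so that $\|y\|<8$ by \eqref{eq:angle} and $q_j=1$ near $w$.

\emph{Step 3: the second case does not occur.} Otherwise, let $j$ be the first index for which it occurs. Then $g=H_j$ near $w$. Write $x=x^{i_j}$, $\xi=\xi_j^{i_j}$, and $u=u(\xi)$. The vector $x-\nabla_x\langle\xi,\Theta(x)\rangle$ equals $x-\xi$ if $\|x\|\le4$. If $\|x\|>4$, its norm is at least $\|x\|-2-\|x\|/4\ge1$. The link term of $H_j$ has $x$-gradient of norm at most $r/2$. Hence
\[
\eta\big(\min\{1,\|x-\xi\|\}-r/2\big)\le2\varepsilon_0 .
\]
This forces $\|x-\xi\|\le r$, so $\|x-u\|\le2r$ and $\chi_u(x)=1$. Thus $\nabla_{y_j}f$ has the form in \eqref{eq:angle}, with
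\[
t\ge\frac{\eta r^2}4\cdot\frac{2\rho}{(1+\rho^2)^2}\ge\frac34\eta r^3,
\]
because $4<\rho<18$. Therefore $\|\nabla f(w)\|\ge\frac9{16}\eta r^3>2\varepsilon_0$, a contradiction.

\emph{Step 4: perturbed tables.} The open balls of radius $5$ around the keys are disjoint. So perturbing the locks changes each $\Lambda_j$ by $\mathcal O(1/d)$ in $\|\cdot\|_*$, and changes $\nabla f$ by $\mathcal O(\sqrt m/d)$. At any point, at most $2\cdot7^d2^d$ link terms contribute to $H_j$ and its derivatives. By \eqref{eq:mix}, perturbing the links changes $g$ by $\mathcal O(d(14/16)^d)$ in $\|\cdot\|_*$. For large $d_0$, the total change in $\nabla f$ is at most $\varepsilon_0$, and the changes in value and Hessian are $\mathcal O(1)$. The lemma follows from Steps~1--3.
\end{IEEEproof}

\subsection{The Cost of Learning a Shared Gaussian Vector}
The next lemma is the source of the logarithm. It is a distributed data processing inequality in the spirit of \cite{Braverman}, but for negatively correlated noise. We borrow the conditioning that makes inputs independent from \cite{BarYossef}, the use of Fisher information from \cite{Barnes}, and the passage to mutual information from \cite{Aras}. Step~1 follows the pattern of Stam's inequality \cite{Stam}. The logarithm comes from applying it to subsets of every size.

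\begin{lem}\label{lem:sdpi}
Let $\zeta\sim\cN(0,I_D)$. Independently, let $E=(E_1,\dots,E_n)\sim\cN(0,\Sigma\otimes I_D)$, where $\Sigma=(I_n+\mathbf 1\mathbf 1^{\sf T})^{-1}$. Suppose that device $k\le n$ holds $\zeta/n+rE_k$ and sends at most $R_k$ bits in a deterministic interactive protocol with fixed message lengths. Then
\[
I(\zeta;\Pi)\le\frac{2}{r^2\log_2(n+1)}\cdot\frac1n\sum_{k=1}^nR_k .
\]
\end{lem}
\begin{IEEEproof}
After division by $r$, the inputs are $\mu_k+E_k$ with $\mu_k=\zeta/(nr)$. In Steps~1 and~2 we regard $\mu=(\mu_k)$ as a fixed, arbitrary parameter. Rectangles of Lebesgue measure zero can be discarded, and the remaining probabilities $P_\mu(\pi)$ are positive and smooth in $\mu$. Let $s_k=\nabla_{\mu_k}\ln P_\mu(\Pi)$ and $\bar s=\frac1n\sum_ks_k$. Put $\lambda_l=1/(l+1)$ for $1\le l\le n$, and $\lambda_{n+1}=0$.

Write $E_{-k}=(E_{k'})_{k'\ne k}$. Call $G$ a \emph{$(k,l)$-component} if it is jointly Gaussian with $E$, has law $\cN(0,\lambda_lI)$, and is independent of $(E_k-G,E_{-k})$. These conditions determine the joint law of $(G,E)$. Let $M(G)$ be the mean of $\cN(0,\lambda_lI)$ conditioned on the set $\mathcal A_k(\Pi)-\mu_k-(E_k-G)$. The number
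\[
J_{k,l}=\lambda_l^{-2}\,\E\|M(G)\|^2
\]
is then the same for all $(k,l)$-components.

\emph{Step 1: subsets of size $l$.} Let $B\subset\{1,\dots,n\}$ have size $l$, and let $D_B$ be the coordinate projection onto $B$. The largest eigenvalue of $D_B\Sigma^{-1}D_B$ is $l+1$, so $\Sigma\succeq\lambda_lD_B$. We can therefore write $E=E'+(G_k)_k$, where $G_k=0$ for $k\notin B$, and the $G_k\sim\cN(0,\lambda_lI)$, $k\in B$, are independent of one another and of the Gaussian vector $E'$. Each such $G_k$ is a $(k,l)$-component. Differentiating its density gives $s_k=\E[G_k\mid\Pi]/\lambda_l$.

By the rectangle property, the $G_k$ are conditionally independent given $(\Pi,E')$, with means $M(G_k)$. Hence $\E\langle M(G_k),M(G_{k'})\rangle=\E\langle G_k,G_{k'}\rangle=0$ for distinct $k,k'\in B$. By Jensen's inequality,
\[
\E\Big\|\sum_{k\in B}s_k\Big\|^2\le\lambda_l^{-2}\,\E\Big\|\sum_{k\in B}M(G_k)\Big\|^2=\sum_{k\in B}J_{k,l}.
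\]
The vector $\bar s$ is the average of $\frac1l\sum_{k\in B}s_k$ over all such $B$. Convexity gives
\begin{equation}\label{eq:stam}
l\,\E\|\bar s\|^2\le\frac1n\sum_kJ_{k,l},\qquad l=1,\dots,n.
\end{equation}

\emph{Step 2: one device pays for all $l$.} Given $E_{-k}$, the vector $E_k$ has covariance $I/(\Sigma^{-1})_{kk}=\lambda_1I$. So we can write
\[
E_k=\E[E_k\mid E_{-k}]+W_1+\dots+W_n,
\]
where the $W_l\sim\cN(0,t_lI)$, with $t_l=\lambda_l-\lambda_{l+1}$, are independent of one another and of $E_{-k}$. Let $\mathcal F_l=(E_{-k},W_1,\dots,W_{l-1})$. The tail $G=W_l+\dots+W_n$ is a $(k,l)$-component, and $\E[G\mid\Pi,\mathcal F_l]=M(G)$. The transcript is a function of $(\mathcal F_l,G)$, and $\E[W_l\mid\mathcal F_l,G]=t_lG/\lambda_l$. Hence $\E[W_l\mid\Pi,\mathcal F_l]=t_lM(G)/\lambda_l$, and \eqref{eq:kl} gives $I(W_l;\Pi\mid\mathcal F_l)\ge t_lJ_{k,l}/2$.

Given $E_{-k}$, the transcript is determined by the bits of device $k$. The chain rule therefore yields
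\[
\frac12\sum_lt_lJ_{k,l}\le H(\Pi\mid E_{-k})\le R_k\ln2 .
\]
We combine this with \eqref{eq:stam} and with $\sum_llt_l=\sum_l\lambda_l\ge\frac12\ln(n+1)$. The result is
\[
\E\|\bar s\|^2\le\frac4{\log_2(n+1)}\cdot\frac1n\sum_kR_k\qquad\text{for every }\mu .
\]

\emph{Step 3: mutual information.} The Gaussian logarithmic Sobolev inequality \cite{Gross} states that
\[
\E[p\ln p]-\E[p]\ln\E[p]\le\tfrac12\E\big[\|\nabla p\|^2/p\big]
\]
for a smooth positive function $p$ of $\zeta\sim\cN(0,I)$. Apply it to $p=P(\pi\mid\zeta)$ and sum over $\pi$. Since $\nabla_\zeta\ln P(\Pi\mid\zeta)=\bar s/r$, we get $I(\zeta;\Pi)\le\E\|\bar s\|^2/(2r^2)$, which proves the lemma.
\end{IEEEproof}

\subsection{A Transcript Is Sensitive to Few Table Entries}
The following lemma is a version of the cut-and-paste argument of \cite{BarYossef} for Gaussian shares and a single rectangle.

\begin{lem}\label{lem:rect}
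Let $U\sim\cN(0,A^2I_D)$ and $G,G'\sim\cN(0,I_D)$ be independent. For measurable $\mathcal A,\mathcal B\subset\R^D$, put
\[
p(\theta)=\Pr(\theta+U+G\in\mathcal A,\ U+G'\in\mathcal B).
\]
If $p(\theta)\ge D/A^2$, then there are numbers $\gamma_1,\dots,\gamma_D\ge0$, determined by $A,\mathcal A,\mathcal B,\theta$, such that $\sum_\ell\gamma_\ell^2\le2\ln(1/p(\theta))+1$ and
\[
\sqrt{p(\theta+\delta)p(\theta-\delta)}\ge p(\theta)\Big(1-\frac12\Big(\sum_\ell|\delta_\ell|\gamma_\ell\Big)^2\Big)\qquad\text{for all }\delta\in\R^D .
\]
\end{lem}
\begin{IEEEproof}
Let $a(z)=\Pr(\theta+z+G\in\mathcal A)$ and $b(z)=\Pr(z+G'\in\mathcal B)$, and let $\varphi$ be the density of $U$. Then $\nu=ab\varphi/p(\theta)$ is a smooth positive density. Set $\gamma_\ell=\|\partial_\ell\sqrt\nu\|_{L^2}$.

The vector $\nabla\ln a(z)$ is the mean of $G$ conditioned on an event of probability $a(z)$. So \eqref{eq:kl} gives $\|\nabla\ln a\|^2\le2\ln(1/a)$, and likewise for $b$. Hence
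\[
\sum_\ell\gamma_\ell^2=\frac14\E_\nu\|\nabla\ln\nu\|^2
\le\frac34\E_\nu\Big[2\ln\frac1{ab}+\frac{\|z\|^2}{A^4}\Big]
\le\frac34\Big[2\ln\frac1{p(\theta)}+\frac D{A^2p(\theta)}\Big].
\]
The last step uses Jensen's inequality with $\E_\nu[1/(ab)]=1/p(\theta)$, and the bound $\nu\le\varphi/p(\theta)$. This proves the first claim.

For the second claim, a change of variables gives
\[
p(\theta+\delta)=\int a(z+\delta)b(z)\varphi(z)\,dz,\qquad
p(\theta-\delta)=\int a(z)b(z+\delta)\varphi(z+\delta)\,dz .
\]
By the Cauchy--Schwarz inequality, their geometric mean is at least
\[
p(\theta)\int\sqrt{\nu(z)\nu(z+\delta)}\,dz=p(\theta)\Big(1-\frac12\big\|\sqrt{\nu(\cdot+\delta)}-\sqrt\nu\big\|_{L^2}^2\Big).
\]
Translating one coordinate at a time bounds the last norm by $\sum_\ell|\delta_\ell|\gamma_\ell$.
\end{IEEEproof}

\subsection{Completion of the Proof}
\emph{Step 1: parameters.} Let $k^\star$ attain the maximum in \eqref{eq:tau}, and let $n=\min\{k^\star,K-2\}$. Since $(K-1)^2\ge K+1$ for $K\ge3$, we have $\log_2(n+1)/C_n\ge\tau/2$. Set
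\[
d=\lfloor N/3\rfloor,\qquad m=1+\Big\lfloor\frac{160\,T}{r^2\tau}\Big\rfloor .
\]
If $c_2$ is large enough, the hypothesis on $N$ ensures that $d$ exceeds any required universal constant, that $m\le d$ and $N\le4d$, and that
\begin{equation}\label{eq:keys}
|\mathcal V|\ge e^{d'/8}\ge10^5d^4R .
\end{equation}
The losses will not depend on the coordinates beyond the first $2d+md'$.

\emph{Step 2: the input distribution.} Draw $\zeta\in\R^{2md}$ and $Y_k=\zeta/n+rE_k$, $k\le n$, as in Lemma~\ref{lem:sdpi}. The pointers are the $2m$ blocks of $\xi=d^{-1/2}\sum_kY_k$. Draw the sides $i_j$ and the keys $v_j$ uniformly and independently, and put $\theta=\mathsf S^{-1}Z^\circ$.

Let $D=e^{\mathcal O(d)}$ be the number of table entries, and let $A^2=100\cdot2^RD$. With $U,G,G'$ as in Lemma~\ref{lem:rect}, independent of everything else, set
\[
X=\theta+U+G,\qquad X'=U+G',\qquad Z=\mathsf S(X-X').
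\]
Define
\[
f_k=\begin{cases}
f_0+K\mathsf P(Y_k/\sqrt d),&k\le n,\\
f_0,&n<k\le K-2,\\
f_0+K\mathsf T(\mathsf SX),&k=K-1,\\
f_0-K\mathsf T(\mathsf SX'),&k=K.
\end{cases}
\]
These functions average to $f$. Device $k$ receives $F_k(w)=(\beta\lambda^2/\beta_0)f_k(w/\lambda)$, where $\lambda^2=\Delta/(\beta m)$.

Let $\mathcal E$ be the event that $\|G-G'\|_\infty\le d$ and that, for all $i,j$,
\[
\|\xi_j^i\|\le2,\qquad\|\xi_j^i-\zeta_j^i/\sqrt d\|\le2r .
\]
The entries of $\sum_kE_k$ have variance $n/(n+1)<1$. Gaussian tail bounds give $\Pr(\mathcal E^c)\le4me^{-d/3}+2De^{-d^2/4}\le0.01$. On $\mathcal E$, Lemma~\ref{lem:geom} shows that $F$ satisfies Assumption~1.

Let $\hat v_j$ be a key nearest to the block $y_j$ of $\hat w/\lambda$. Say that the protocol \emph{succeeds} if $\hat v_j=v_j$ for all $j$. On $\mathcal E$, failure implies
\[
\|\nabla F(\hat w)\|^2\ge\frac{\varepsilon_0^2\beta\Delta}{\beta_0^2m}\gtrsim\beta\Delta\min\{1,\tau/T\}.
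\]
We will show that every deterministic protocol succeeds with probability less than $0.9$. By averaging, a randomized protocol then fails with probability at least $0.09$ on some input in $\mathcal E$, which proves the theorem. Suppose, to the contrary, that a deterministic protocol succeeds with probability at least $0.9$.

\emph{Step 3: heavy entries.} Let $p_\pi$ be the function of Lemma~\ref{lem:rect} for the sets $\mathcal A_{K-1}(\pi)$ and $\mathcal A_K(\pi)$. Call $\pi$ \emph{rare} for $\theta$ if $p_\pi(\theta)<2^{-R}/100$. If $\pi$ is not rare, Lemma~\ref{lem:rect} applies, and $\sum_\ell\gamma_\ell^2\le10R$ because $R\ge3$. In that case, call entry $\ell$ \emph{heavy} for $(\pi,\theta)$ if $\gamma_\ell>\mathsf S_{\ell\ell}/10$. A rare transcript has no heavy entries.

By \eqref{eq:keys}, there are at most $10^3Rd^4\le|\mathcal V|/100$ heavy locks and at most $10^3R\,256^d\le512^d$ heavy links. Let $\mathcal L(\pi,\theta)$ be the set of points $u\in\mathcal U$ that appear in a heavy link. Then $|\mathcal L(\pi,\theta)|\le512^d$.

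Given $Y=(Y_k)$, let $\mathcal T$ be the set of transcripts compatible with the inputs of devices $1,\dots,K-2$. For every $\vartheta\in\R^D$, the numbers $p_\pi(\vartheta)$, $\pi\in\mathcal T$, form a probability distribution $P_\vartheta$. Given $Y$, the sides, and the keys, the law of $\Pi$ is $P_\theta$. There are at most $2^R$ transcripts, so $\Pi$ is rare with probability at most $0.01$.

\emph{Step 4: the decoys are often in the list.} Fix $j$ and draw an independent uniform key $v'$. Let $\delta$ be the part of $\theta$ with index $j$, which consists of one lock and one link. Let $\delta'$ be the corresponding vector for side $1-i_j$ and key $v'$, and let $\theta'=\theta-\delta+\delta'$. The substitution $(i_j,v_j,v')\mapsto(1-i_j,v',v_j)$ preserves the joint law of $Y$, the sides, the keys, and $v'$. It exchanges $(\theta,\delta')$ with $(\theta',\delta)$.

Let $\mathcal G$ consist of the $\pi\in\mathcal T$ such that $\pi$ is not rare for $\theta$, neither entry in the support of $\delta'$ is heavy for $(\pi,\theta)$, and $\hat v_j(\pi)=v_j$. Define $\mathcal G'$ in the same way from $\theta'$, $\delta$, and $v'$. For $\pi\in\mathcal G$ we have $\sum_\ell|\delta'_\ell|\gamma_\ell\le\frac15$. Lemma~\ref{lem:rect} and the Cauchy--Schwarz inequality give
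\[
0.98\,P_\theta(\mathcal G)\le\sum_{\pi\in\mathcal G}\sqrt{p_\pi(\theta+\delta')p_\pi(\theta-\delta')}\le\sqrt{P_{\theta+\delta'}(\mathcal G)} .
\]
Likewise, $0.98\,P_{\theta'}(\mathcal G')\le\sqrt{P_{\theta'+\delta}(\mathcal G')}$. But $\theta+\delta'=\theta'+\delta$, and the sets $\mathcal G,\mathcal G'$ are disjoint when $v'\ne v_j$. In that case
\[
P_\theta(\mathcal G)+P_{\theta'}(\mathcal G')\le\sqrt2/0.98<1.45 .
\]
The two terms have the same expectation, and $\Pr(v'=v_j)\le10^{-5}$. Hence $\Pr(\Pi\in\mathcal G)\le0.73$.

Since $v'$ is independent of $(\Pi,\theta)$, the lock of $\delta'$ is heavy with probability at most $0.01$. So the link of $\delta'$ is heavy with probability at least $0.9-0.73-0.01-0.01=0.15$. When it is, $u(\xi_j^{1-i_j})\in\mathcal L(\Pi,\theta)$. Write $\zeta_j^\dagger=\zeta_j^{1-i_j}$ for the decoy block of $\zeta$. Intersecting with $\mathcal E$, we obtain
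\begin{equation}\label{eq:list}
\Pr\Big(\mathrm{dist}\big(\zeta_j^\dagger/\sqrt d,\ \mathcal L(\Pi,\theta)\big)\le3r\Big)\ge0.14 .
\end{equation}

\emph{Step 5: counting information.} Let $W$ consist of the sides, the keys, $X$, $X'$, and the blocks $(j,i_j)$ of $\zeta$ and of all $Y_k$. Then $\theta$ is a function of $W$. The decoy blocks of $\zeta$ and of the $Y_k$ are independent of $W$, and they have the law of Lemma~\ref{lem:sdpi} in dimension $md$.

A ball of radius $3r\sqrt d$ in $\R^d$ has volume at most $(2\pi e\cdot9r^2)^{d/2}$, and hence standard Gaussian measure at most $(5r)^d$. If $\zeta_j^\dagger$ were independent of $(\Pi,W)$, the event in \eqref{eq:list} would thus have probability at most $(512\cdot5r)^d\le e^{-d}$. The data processing inequality for relative entropy gives
\[
I(\zeta_j^\dagger;\Pi,W)\ge0.14\,d-\ln2\ge d/10 .
\]
The blocks of $\zeta^\dagger=(\zeta_j^\dagger)_j$ are independent of one another and of $W$, so
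\[
I(\zeta^\dagger;\Pi\mid W)=I(\zeta^\dagger;\Pi,W)\ge\sum_jI(\zeta_j^\dagger;\Pi,W)\ge md/10 .
\]
On the other hand, once $W$ is fixed, devices $n+1,\dots,K$ have fixed inputs, and their messages are functions of earlier messages. What remains is a protocol among devices $1,\dots,n$ on their shares of the decoys. Each of them sends at most $TC_nN$ bits, so Lemma~\ref{lem:sdpi} gives
\[
I(\zeta^\dagger;\Pi\mid W)\le\frac{2TC_nN}{r^2\log_2(n+1)}\le\frac{16\,Td}{r^2\tau}.
\]
Together these bounds imply $m\le160\,T/(r^2\tau)$. This contradicts the choice of $m$ and proves Theorem~\ref{thm:lower}.

\end{document}
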